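\documentclass[a4paper,11pt]{amsart}
\usepackage[margin=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs,hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\W}{\mathbb W}
\newcommand{\I}{\mathbf 1}
\newcommand{\e}{\mathrm e}
\renewcommand{\d}{\mathrm d}
\newcommand{\vv}{\varepsilon}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[A sharp volume criterion for Wasserstein contraction]{The critical diffusivity for $L^2$-Wasserstein contraction of SDEs and Euler schemes: a sharp volume criterion and applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

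\begin{abstract}
We study the SDE $\d X_t=b(X_t)\,\d t+\sigma\,\d W_t$ on $\R^d$ and its Euler scheme. The drift is $L$-Lipschitz, need not be a gradient, and is dissipative outside a set of finite volume and arbitrary shape. Let $R$ be the radius of a ball of the same volume. We show that the worst-case contraction rate has a sharp transition at $\sigma_c=R\sqrt{2L/d}$. For $\sigma\ge(1+\vv)\sigma_c$ and large $d$, the synchronous coupling contracts in $L^p$ at essentially the rate of the globally dissipative case. For every $\sigma>0$, the weak $L^2$-Wasserstein contraction holds, uniformly in the step size, at a rate of at least $L(2d)^{-C}\e^{-Ch^2}$, where $h=\sqrt d\,(\sigma_c/\sigma-1)^+$. Examples show that the exponent $h^2$ is optimal. For gradient drifts we prove dimension-free Gaussian isoperimetric and log-Sobolev inequalities with the corresponding optimal exponent, under a bound on the Lebesgue integral of the lack of convexity. Finally, we treat tamed and projected Euler schemes for super-linear drifts down to the same threshold.
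\end{abstract}

\maketitle

\section{Background, main results and applications}

\subsection{Background}
Consider the SDE
\begin{equation}\label{SDE}
\d X_t=b(X_t)\,\d t+\sigma\,\d W_t,
\end{equation}
where $\sigma>0$ and $(W_t)_{t\ge0}$ is a $d$-dimensional Brownian motion. Its semigroup is a \emph{weak $L^2$-Wasserstein contraction} if $\W_2(\mu P_t,\nu P_t)\le C_0\e^{-\lambda t}\W_2(\mu,\nu)$ for some $C_0,\lambda>0$. This property yields Poincar\'e inequalities, concentration and time-uniform error bounds. In high dimension, their usefulness depends on the size of $C_0$ and $1/\lambda$.

Suppose that $b$ is $L$-Lipschitz, and dissipative at rate $K$ outside a ball of radius $R$. Two kinds of results are known. Those of the first kind hold for every $\sigma$, with constants exponential in $LR^2/\sigma^2$. They include the $\W_1$ contraction of Eberle \cite{Eb}, the log-Sobolev inequality of Ma et al.\ \cite{Ma}, and the recent $\W_p$ contraction of Lu \cite{Lu} for gradient drifts. Those of the second kind use the synchronous coupling and give a rate of order $K$, provided that $d\sigma^2$ exceeds a large multiple of $L^2R^2/K$. This was proved by Monmarch\'e \cite{PM} for diffusions, by Liu, Majka and Monmarch\'e \cite{LMM} for the Euler scheme, and by Bao and Hao \cite{BH} for tamed and projected schemes. Criteria of Feynman--Kac type are given in \cite{CFG,PM2}. The scale $R\asymp\sqrt{d/L}$ also appears, with constants depending on $L/K$, in Chak's analysis of importance sampling \cite{Ch}.

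Our starting point is the factor $1/d$ in the diffusivity condition of \cite{BH}. It suggests that noise helps because the law of $X_t$ occupies too much volume to fit into the region where dissipativity fails. We ask three questions. Is the volume of that region all that matters? How high must the diffusivity be? How fast does contraction deteriorate below this level? We answer the first two exactly as $d\to\infty$, and the third up to constants in the exponent.

\subsection{Weak $L^2$-Wasserstein contraction}
Write $|E|$ for the Lebesgue measure of $E$, $B_r$ for the closed centred ball of radius $r$, and $\|\cdot\|_p$ for the norm of $L^p(\P)$. Unless stated otherwise, $c$ and $C$ are positive universal constants which may change from line to line. We assume that
\begin{enumerate}
\item[$({\bf A}_1)$] $b\in C^1(\R^d;\R^d)$, and there are constants $0<K\le L$, $R>0$ and a Borel set $S$ with $|S|\le|B_R|$ such that $\|\nabla b\|_{\rm op}\le L$ on $\R^d$ and
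\[
\langle v,\nabla b(x)v\rangle\le-K|v|^2,\qquad x\notin S,\ v\in\R^d.
\]
\end{enumerate}
For instance, $S$ may be unbounded, or a union of $2^d$ arbitrarily placed balls of radius $R/2$. Set
\[
\kappa=\frac LK,\qquad \sigma_c=R\sqrt{\frac{2L}d},\qquad h=\sqrt d\Big(\frac{\sigma_c}\sigma-1\Big)^+=\Big(\frac{\sqrt{2L}\,R}{\sigma}-\sqrt d\Big)^+ .
\]
The Euler--Maruyama (EM) scheme with step size $\delta>0$ is
\begin{equation}\label{EM}
X^{\delta,x}_{(n+1)\delta}=X^{\delta,x}_{n\delta}+b(X^{\delta,x}_{n\delta})\delta+\sigma(W_{(n+1)\delta}-W_{n\delta}),\qquad X_0^{\delta,x}=x.
\end{equation}
Its transition kernels are denoted by $P_t^{(\delta)}$, $t\in\delta\mathbb N$. The value $\delta=0$ refers to \eqref{SDE}, with $t\in[0,\infty)$.

\begin{theorem}\label{main}
Assume $({\bf A}_1)$, and let $0\le\delta\le K/(2L^2)$.

{\rm(i)} If $\vartheta:=\sigma_c^2/\sigma^2<1$, then for all $p\ge1$, all $x,y\in\R^d$ and all $t$,
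\begin{equation}\label{sync}
\|X_t^{\delta,x}-X_t^{\delta,y}\|_p\le M\e^{-\lambda t}|x-y|,
\end{equation}
where
\[
M=\frac6{1-\vartheta},\qquad \lambda=K-\frac{L^2\delta}2-2LM^p\min\big\{\e^{-d(1-\vartheta)^2/16},(2\e\vartheta)^{d/2}\big\}.
\]

{\rm(ii)} There is a constant $C_\kappa$, depending only on $\kappa$, such that for every $\sigma>0$, all $\mu,\nu$ with finite second moments and all $t$,
\begin{equation}\label{W2}
\W_2\big(\mu P_t^{(\delta)},\nu P_t^{(\delta)}\big)\le N\e^{-Lt/N}\,\W_2(\mu,\nu),\qquad N=(2d)^{C_\kappa}\e^{C_\kappa h^2}.
\end{equation}
\end{theorem}

Neither the threshold $\sigma_c$ nor the exponent $h^2$ can be improved, even for gradient drifts satisfying the stronger two-point condition of \cite{PM,LMM,BH}.

\begin{theorem}\label{sharp}
There are universal constants $c,h_0>0$ with the following property. Let $d\ge2$, $L\ge2K$ and $h\ge h_0$. Then there is $U\in C^\infty(\R^d)$ such that $b=-\nabla U$ satisfies $b(0)=0$, $({\bf A}_1)$ with $S=B_R$, and
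\begin{equation}\label{two}
\langle x-y,b(x)-b(y)\rangle\le-K|x-y|^2\qquad\text{if }|x|\vee|y|>R,
\end{equation}
while the spectral gap of \eqref{SDE} is at most $L\e^{-ch^2}$. Moreover, any weak $\W_p$ contraction of \eqref{SDE}, with any $p\ge1$ and any prefactor, has rate at most $L\e^{-ch^2}$.
\end{theorem}

\begin{remark}
(1) Fix $K$, $L\ge2K$, $p$ and the ratio $\sigma/\sigma_c$, and let $d\to\infty$. If $\sigma>\sigma_c$, the rate in \eqref{sync} for the SDE tends to $K$. If $\sigma<\sigma_c$, the worst-case $\W_2$ rate is $\e^{-\Theta(d)}$. More precisely, this rate is bounded below by a negative power of $d$ if and only if $h=O(\sqrt{\log d})$.

(2) In any fixed dimension, part (i) gives $\lambda>0$ once $\sigma$ is large enough.

(3) Averaging $b$ over balls of radius $(4\kappa)^{1/d}R$ shows that $({\bf A}_1)$ implies dissipativity at distances beyond $C_\kappa R$. Thus \cite{Eb} applies, and so does \cite{Lu} for gradient drifts. Their exponents are of order $d$ at $\sigma=\sigma_c$, where $h=0$.
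\end{remark}

\subsection{Application I: dimension-free functional inequalities}
The principle behind Theorem \ref{main} is that a spread-out law rarely visits a set of small volume. For $b=-\nabla U$ we can apply it along optimal transport paths. This removes the powers of $d$ and makes the constants universal. We assume that
\begin{enumerate}
\item[$({\bf A}_2)$] $U\in C^2(\R^d)$, $\|\nabla^2U\|_{\rm op}\le L$, and for some $K\in(0,L]$ and $\bar R\ge0$,
\[
\int_{\R^d}\big(K-\lambda_{\min}(\nabla^2U(x))\big)^+\,\d x\le K|B_{\bar R}|.
\]
\end{enumerate}
If $-\nabla U$ satisfies $({\bf A}_1)$, then $({\bf A}_2)$ holds with $\bar R=(2\kappa)^{1/d}R$. Under $({\bf A}_2)$, the average of $U$ over balls of a large fixed radius is strongly convex and differs from $U$ by a bounded function. Hence the invariant probability measure $\pi\propto\e^{-2U/\sigma^2}$ is well defined. Let
\[
\pi^+(A)=\liminf_{\vv\downarrow0}\frac{\pi(\dist(\cdot,A)<\vv)-\pi(A)}\vv,\qquad \bar h=\Big(\frac{\sqrt{2L}\,\bar R}\sigma-\sqrt d\Big)^+ .
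\]

\begin{theorem}\label{iso}
Assume $({\bf A}_2)$. For every $\sigma>0$ and every Borel set $A$ with $0<\pi(A)\le1/2$,
\begin{equation}\label{GI}
\pi^+(A)\ge\frac{c\sqrt K}\sigma\,\e^{-C\bar h^2}\,\pi(A)\sqrt{\log\frac1{\pi(A)}}.
\end{equation}
Consequently, for all Lipschitz $f$,
\begin{equation}\label{LSI}
\Ent_\pi(f^2)\le\frac{C\sigma^2}K\,\e^{C\bar h^2}\,\pi(|\nabla f|^2).
\end{equation}
\end{theorem}

\begin{remark}
When $\bar h=O(1)$, these are the Bakry--Ledoux and Bakry--\'Emery inequalities for $K$-strongly convex potentials (see \cite{BGL}), up to universal factors. So convexity may fail on a set of nearly critical volume at no further cost. Theorem \ref{sharp} with $L=2K$ shows that the exponent $\bar h^2$ is optimal. Even when $S$ is a ball, \eqref{LSI} replaces the exponent of order $LR^2/\sigma^2$ in \cite{Ma} by one that vanishes up to the threshold.
\end{remark}

\subsection{Application II: modified Euler schemes}
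The modified Euler schemes of \cite{BH} have the form
\begin{equation}\label{MEM}
X^{\delta,x}_{(n+1)\delta}=T(X^{\delta,x}_{n\delta})+\sigma(W_{(n+1)\delta}-W_{n\delta}),\qquad X_0^{\delta,x}=x,
\end{equation}
with a deterministic map $T$ depending on $\delta$. A super-linear drift can compress volume arbitrarily fast. We therefore take $S=B_R$ and use a radial condition:
\begin{enumerate}
\item[$({\bf A}_3)$] $T$ is $\e^{L\delta}$-Lipschitz on $\R^d$ and $\e^{-K\delta}$-Lipschitz on $B_R^c$, where $K,L>0$. Moreover, for some $R_1>R$ and $\beta>0$, we have $|T(x)|^2\ge(|x|\wedge R_1)^2-2\beta\delta$ for all $x$.
\end{enumerate}

\begin{theorem}\label{mod}
Assume $({\bf A}_3)$, $\Gamma:=d\sigma^2-2\beta>0$ and $0<\delta\le R_1^2/(d\sigma^2)$. Then \eqref{MEM} satisfies \eqref{sync} for every $p\ge1$, with
\[
M=\e^{3(L+K)R_1^2/\Gamma},\qquad \lambda=K-8d(L+K)M^p\exp\Big(-\frac{\Gamma}{6\sigma^2}\Big(1-\frac{R^2}{R_1^2}\Big)\Big).
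\]
\end{theorem}

\begin{remark}
Under the hypotheses of \cite[Theorem 1.1]{BH}, the tamed and projected schemes satisfy $({\bf A}_3)$ for small $\delta$. The two Lipschitz bounds, with $L=C_R$ and $K=K_R^*/2$ in the notation of that paper, are shown in the proof of \cite[Theorem 2.4]{BH}. For the last condition, fix $R<R_1<R_2$ and $\beta\ge\sup_{B_{R_2}}(-\langle x,b(x)\rangle)$. In both schemes $T(x)=y+\delta\tau b(y)$ with $\tau\in(0,1]$, $|y|\ge|x|\wedge R_2$ and $\delta\tau|b(y)|=O(\sqrt\delta)(1+|y|)$. If $|y|\le R_2$, then $|T(x)|^2\ge|y|^2-2\beta\delta$. Otherwise $|T(x)|\ge R_1$ for small $\delta$.

With these constants fixed, the condition $d\sigma^2\ge2(1+\vv)\beta$ gives a bounded $M$ and $\lambda\to K$ as $d\to\infty$. If $b(0)=0$ and $b$ is $L'$-Lipschitz on $B_{R_2}$, one can take $\beta=L'R_2^2$. The threshold is then $\sigma_c$ again, computed with the local Lipschitz constant. In comparison, \cite{BH} requires at least $d\sigma^2>2304\,C_R^2(1+R)^2/K_R^*$. For super-linear drifts we do not treat general sets $S$ or diffusivities below the threshold.
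\end{remark}

The following table compares the results. In the last column $L=1$, and $C_\kappa$ depends on $\kappa$.

\begin{center}\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lllll}
\toprule
Source&Hypothesis&Diffusivity&Conclusion&Rate\\
\midrule
\cite{Eb}&long distance&any&$\W_1$&$\e^{-C_\kappa(1+R^2/\sigma^2)}$\\
\cite{Lu}&long distance, gradient&any&$\W_p$&$\e^{-C_\kappa(1+R^2/\sigma^2)}$\\
\cite{Ma}&ball, gradient&any&log-Sobolev&$cK\e^{-CR^2/\sigma^2}$\\
\cite{PM,LMM,BH}&ball&$\sigma^2\gtrsim\kappa\sigma_c^2$&$\W_2$&$cK$\\
\midrule
Theorem \ref{main}(i)&volume&$\sigma\ge(1+\vv)\sigma_c$&$\W_p$&$K-o(1)$\\
Theorem \ref{main}(ii)&volume&any&$\W_2$&$(2d)^{-C_\kappa}\e^{-C_\kappa h^2}$\\
Theorem \ref{iso}&integral, gradient&any&log-Sobolev&$cK\e^{-C\bar h^2}$\\
\bottomrule
\end{tabular}
\end{center}

\medskip
Section \ref{sec2} gives a criterion for synchronous contraction and proves Theorems \ref{main}(i) and \ref{mod}. Sections \ref{sec3}, \ref{sec4} and \ref{sec5} prove Theorems \ref{main}(ii), \ref{iso} and \ref{sharp}, respectively. In these three sections we pass to the process $\sqrt{2L}\,\sigma^{-1}X_{t/L}$. This leaves $h$ and $\bar h$ unchanged and allows us to assume
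\begin{equation}\label{norm}
L=1,\qquad\sigma^2=2,\qquad K=m:=1/\kappa.
\end{equation}

\section{Criteria on synchronous contraction and proofs of Theorems \ref{main}(i) and \ref{mod}}\label{sec2}

In this section we write $X_n^x=F_n(x)$ for the $n$-th iterate of \eqref{MEM}. The symbols $Z,Z_0,Z_1,\dots$ denote independent standard Gaussian vectors, and $\lip T(x)=\limsup_{y\to x}|T(y)-T(x)|/|y-x|$. Suppose that
\begin{enumerate}
\item[$({\bf H}_1)$] $T$ is $\e^{L\delta}$-Lipschitz, and $\lip T\le\e^{-K\delta}$ outside a Borel set $S$;
\item[$({\bf H}_2)$] there are $n_0\ge1$ and $q\ge0$ such that $\P(X_{n_0}^x\in S)\le q$ for all $x\in\R^d$.
\end{enumerate}
As in \cite{CFG,PM2}, we bound the derivative of the flow by a Feynman--Kac functional.

\begin{lemma}\label{crit}
Assume $({\bf H}_1)$ and $({\bf H}_2)$. Let $p\ge1$, $M=\e^{(L+K)n_0\delta}$ and $\lambda=K-(L+K)M^pq$. Then \eqref{sync} holds. If moreover $\xi$ is independent of the noise and $\P(F_n(\xi)\in S)\le q$ for all $n\ge n_1$, then
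\begin{equation}\label{warm}
\|\lip F_n(\xi)\|_p\le\e^{(L+K)n_1\delta}(1+M^pq)\,\e^{-\lambda n\delta},\qquad n\ge0.
\end{equation}
\end{lemma}

\begin{proof}
For $0\le j<n_0$, let $N_j$ be the number of $k<n$ with $k\equiv j\pmod{n_0}$ and $X_k^x\in S$. The chain rule and Jensen's inequality give
\[
\big(\e^{Kn\delta}\lip F_n(x)\big)^p\le\exp\Big(p(L+K)\delta\sum_jN_j\Big)\le\frac1{n_0}\sum_jM^{pN_j}.
\]
In $\E M^{pN_j}$, the first index of the residue class contributes a factor of at most $M^p$. There are at most $n/n_0$ other indices. By $({\bf H}_2)$ and the Markov property, each of them contributes at most
\[
1+q(M^p-1)\le\exp\big(p(L+K)n_0\delta M^pq\big).
\]
Hence $\|\lip F_n(x)\|_p\le M\e^{-\lambda n\delta}$. Integrating along the segment $[x,y]$ gives \eqref{sync}.

For \eqref{warm}, count every index $k<n_1$ as a visit to $S$, and split only the indices $k\ge n_1$ into classes. The first index of each class then contributes at most $1+M^pq$.
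\end{proof}

The next lemma shows that no $L$-Lipschitz drift concentrates mass more than $b(x)=-Lx$ does. It is a discrete form of parabolic mass comparison \cite{ALT}. For divergence-free drifts, a related use of Riesz's inequality appears in \cite{HRR}. Let $\gamma_v=N(0,vI_d)$, and let $E^*$ be the centred ball with $|E^*|=|E|$.

\begin{lemma}\label{rearr}
Let $b\in C^1$ be $L$-Lipschitz, $L\delta<1$ and $T(x)=x+\delta b(x)$. Given numbers $s_k>0$, define
\[
X_{k+1}=T(X_k)+s_kZ_k,\quad X_0=x,\qquad\quad v_{k+1}=(1-L\delta)^2v_k+s_k^2,\quad v_0=0.
\]
Then $\P(X_n\in E)\le\gamma_{v_n}(E^*)$ for all $n\ge1$ and all Borel sets $E$ of finite volume.
\end{lemma}

\begin{proof}
The case $n=1$ is clear. Assume the claim for $n$, and put $\alpha=1-L\delta$. The map $T$ is a diffeomorphism with Jacobian at least $\alpha^d$, so
\[
\P(T(X_n)\in E)\le\gamma_{v_n}(\alpha^{-1}E^*)=\gamma_{\alpha^2v_n}(E^*).
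\]
Let $f$ be the density of $T(X_n)$ and $f^*$ its symmetric decreasing rearrangement. For every centred ball $B$ we obtain $\int_Bf^*=\sup_{|E|=|B|}\int_Ef\le\gamma_{\alpha^2v_n}(B)$.

Let $\varphi$ be the density of $s_nZ_n$. The function $\I_{E^*}*\varphi$ is radially non-increasing, and hence is a mixture of indicators of centred balls. By Riesz's rearrangement inequality \cite[Theorem 3.7]{LL},
\[
\P(X_{n+1}\in E)=\int f\,(\I_E*\varphi)\le\int f^*(\I_{E^*}*\varphi)\le\int\I_{E^*}*\varphi\,\d\gamma_{\alpha^2v_n}=\gamma_{v_{n+1}}(E^*).\qedhere
\]
\end{proof}

We combine this with the Chernoff bound
\begin{equation}\label{chi}
\P(|Z|^2\le zd)\le(z\e^{1-z})^{d/2}\le\min\big\{\e^{-d(1-z)^2/4},(\e z)^{d/2}\big\},\qquad 0<z\le1.
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}{\rm(i)}]
Let $\delta>0$ and $T(x)=x+\delta b(x)$. Outside $S$ we have $\|\nabla T\|_{\rm op}^2\le1-2K\delta+L^2\delta^2$. So $({\bf H}_1)$ holds with $K-L^2\delta/2$ in place of $K$.

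Let $n_0$ be the least integer with $\e^{-2Ln_0\delta}\le(1-\vartheta)/2$. Then $\e^{2Ln_0\delta}\le6/(1-\vartheta)$. With $s_k^2=\sigma^2\delta$,
\[
v_{n_0}\ge\frac{\sigma^2}{2L}\big(1-\e^{-2Ln_0\delta}\big)\ge\frac{\sigma^2(1+\vartheta)}{4L}.
\]
Lemma \ref{rearr} and \eqref{chi} with $z=2\vartheta/(1+\vartheta)$ give $({\bf H}_2)$, with $q$ equal to the minimum in the statement. Lemma \ref{crit} now yields \eqref{sync}. The case $\delta=0$ follows from the strong convergence of the EM scheme.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mod}]
Only $({\bf H}_2)$ with $S=B_R$ needs to be checked. Put
\[
a=\frac\Gamma{6\sigma^2R_1^2},\qquad\psi(y)=\e^{ay}-ay,\qquad D(x)=(R_1^2-|x|^2)^+,\qquad s=\sigma\sqrt\delta.
\]
Fix $x$, and choose $z$ with $|z|^2=(R_1^2-D(x)-2\beta\delta)^+$. By $({\bf A}_3)$, $|z|\le|T(x)|$. The function $\psi\circ D$ is radially non-increasing, and $|z+sZ|$ is stochastically increasing in $|z|$. Also $\psi(y^+)\le\psi(y)$ for all real $y$. Therefore
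\[
\E\psi\big(D(T(x)+sZ)\big)\le\E\psi\big(D(z+sZ)\big)\le\E\psi(D(x)+\eta),
\]
where $\eta=2\beta\delta-2s\langle z,Z\rangle-s^2|Z|^2$. We have $\E\eta=-\Gamma\delta$. Since $ds^2\le R_1^2$ and $|z|\le R_1$,
\[
\E\e^{a\eta}\le\e^{2a\beta\delta}(1+2as^2)^{-d/2}\e^{2a^2s^2|z|^2}\le\exp\big(-a\Gamma\delta+a^2s^2(ds^2+2R_1^2)\big)\le\e^{-a\Gamma\delta/2}.
\]
It follows that $\E\psi(D(X_1^x))\le\e^{-a\Gamma\delta/2}\psi(D(x))+a\Gamma\delta$.

Since $\Gamma\delta\le R_1^2$, we can choose $n_0$ with $2R_1^2\le\Gamma n_0\delta\le3R_1^2$. Iterating, and using $a\Gamma\delta\le d/6$, we get
\[
\E\psi(D(X_{n_0}^x))\le1+\frac{a\Gamma\delta}{1-\e^{-a\Gamma\delta/2}}\le3+a\Gamma\delta\le4d.
\]
As $\psi(y)\ge\e^{ay}/2$, Markov's inequality gives $({\bf H}_2)$ with $q=8d\,\e^{-a(R_1^2-R^2)}$. Lemma \ref{crit} completes the proof.
\end{proof}

\section{Proof of Theorem \ref{main}(ii)}\label{sec3}

Assume \eqref{norm} and $0<\delta\le m/2$. In this section $C$ may depend on $\kappa$, but on nothing else. Set
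\[
w=h+\sqrt{\log(2d)},\qquad n_1=\lceil1/\delta\rceil,\qquad Q=P^{(\delta)}_{n_1\delta},\qquad Y_k^x=X^{\delta,x}_{kn_1\delta}.
\]
Thus time is counted in blocks of length $n_1\delta\in[1,3/2]$. It suffices to prove \eqref{W2} with $N=\e^{Cw^2}$.

The main idea is to multiply the noise by $1+Cw/\sqrt d$. The resulting scheme is above the threshold and so contracts. Yet it stays within distance $Cw$ of the original scheme on average.

\begin{lemma}\label{coarse}
For all $k\ge0$ and $x,y\in\R^d$,
\[
\E|Y_k^x-Y_k^y|\le\e^{Cw^2-mk/2}|x-y|+Cw.
\]
\end{lemma}

\begin{proof}
Let $\vv=2\Theta w/\sqrt d$, with $\Theta\ge6$ to be chosen. Call a step \emph{hot} if its noise intensity is $\sqrt2(1+\vv)$. Let $k_0=\lceil\log(2d)\rceil$ and $n_0=k_0n_1$, so that $\log(2d)\le n_0\delta\le3\log(2d)$.

Consider $n\ge n_0$ steps with intensities at least $\sqrt2$, the last $n_1$ of which are hot. In Lemma \ref{rearr} we have $v_{k+1}\ge(1-2\delta)v_k+s_k^2$, and therefore
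\[
v_n\ge1-\e^{-2n\delta}+(2\vv+\vv^2)(1-\e^{-2})\ge(1+\vv/2)^2.
\]
Since $R\le\sqrt d+w$, the resulting chain satisfies
\begin{equation}\label{hot}
\P(X_n\in S)\le\P\Big(|Z|\le\sqrt d\,\frac{\sqrt d+w}{\sqrt d+\Theta w}\Big)\le q:=\frac m8(2d)^{-12}
\end{equation}
for a suitable $\Theta=\Theta(\kappa)$. To see the last inequality, note that the fraction decreases in $w$, so we may take $w=\sqrt{\log(2d)}$. For $\Theta=6$, \eqref{chi} then gives the bound $(2d)^{-25+o(1)}$, which suffices for all large $d$. Increasing $\Theta$ covers the finitely many remaining dimensions.

We apply Lemma \ref{crit} to the hot scheme, with $p=2$ and with $3m/4$ in place of $K$. Then $M\le(2d)^6$, $M^2q\le m/8$ and $\lambda\ge m/2$.

Let $\Phi_j^\eta$ be the random map that advances the scheme across the $j$-th block with intensity $\sqrt2(1+\eta)$. The same Brownian motion is used for all $\eta$. For $k\le k_0$ the lemma follows from the Lipschitz bound on $T$. For $k>k_0$, put
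\[
\Psi_j=\Phi_k^\vv\circ\dots\circ\Phi^\vv_{j+1},\qquad\Psi_k={\rm Id},\qquad\widetilde Y_k^x=\Psi_{k_0}(Y^x_{k_0}).
\]
By \eqref{sync} for the hot scheme,
\begin{equation}\label{hotc}
\E|\widetilde Y_k^x-\widetilde Y_k^y|\le M\e^{-m(k-k_0)/2}\e^{n_0\delta}|x-y|\le\e^{Cw^2-mk/2}|x-y|.
\end{equation}
With $\xi_j^\eta=\Phi_j^\eta(Y_{j-1}^x)$, telescoping gives
\[
\widetilde Y_k^x-Y_k^x=\sum_{j=k_0+1}^k\big(\Psi_j(\xi_j^\vv)-\Psi_j(\xi_j^0)\big)=\sum_{j=k_0+1}^k\int_0^\vv\nabla\Psi_j(\xi_j^\eta)\,\partial_\eta\xi_j^\eta\,\d\eta.
\]
Within a block, the derivative in $\eta$ satisfies $D_{i+1}=\nabla T(X_i)D_i+\sqrt{2\delta}Z_i$ with $D_0=0$. Hence $\E|D_{i+1}|^2\le\e^{2\delta}\E|D_i|^2+2\delta d$, and $\|\partial_\eta\xi_j^\eta\|_2\le C\sqrt d$.

By \eqref{hot}, the hot scheme started from $\xi_j^\eta$ satisfies the hypothesis of \eqref{warm}. So $\|\lip\Psi_j(\xi_j^\eta)\|_2\le C\e^{-m(k-j)/2}$, with no power of $d$. The Cauchy--Schwarz inequality now gives $\E|\widetilde Y_k^x-Y_k^x|\le C\vv\sqrt d\le Cw$. The same holds for $y$, and \eqref{hotc} finishes the proof.
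\end{proof}

To remove the additive term $Cw$, we need two standard finite-time estimates. The second is a discrete version of the coupling by change of measure of \cite{ATW}.

\begin{lemma}\label{local}
{\rm(1)} For all $k$ and $x$, the measure $\mu=Q^k(x,\cdot)$ satisfies $\Var_\mu f\le\e^{4k}\mu(|\nabla f|^2)$. It also satisfies $\log\mu(\e^{\theta(f-\mu(f))})\le\e^{4k}\theta^2/2$ for $1$-Lipschitz $f$.

{\rm(2)} For bounded measurable $f$,
\[
(Qf(x))^2\le\e^{11|x-y|^2}Qf^2(y),\qquad|\nabla Qf|^2\le11\big(Qf^2-(Qf)^2\big).
\]
\end{lemma}

\begin{proof}
Part (1) holds because $Y_k^x$ is an $\e^{2k}$-Lipschitz function of a standard Gaussian vector.

For (2), let $(X_i)$ be the scheme started at $y$. Define $X_0'=x$ and
\[
X'_{i+1}=T(X'_i)+\sqrt{2\delta}(Z_i-u_i),\qquad u_i=\frac{T(X_i')-T(X_i)}{(n_1-i)\sqrt{2\delta}},\qquad i<n_1.
\]
By induction, $|X_i'-X_i|\le(1-i/n_1)\e^{i\delta}|x-y|$. Thus $X'_{n_1}=X_{n_1}$ and $\sum|u_i|^2\le11|x-y|^2$. Let $\mathcal R=\exp\sum_i(\langle u_i,Z_i\rangle-|u_i|^2/2)$. Then $Qf(x)=\E[\mathcal Rf(X_{n_1})]$, $\E\mathcal R=1$ and $\E\mathcal R^2\le\e^{11|x-y|^2}$. The Cauchy--Schwarz inequality gives the first bound. It also gives
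\[
|Qf(x)-Qf(y)|^2\le(\e^{11|x-y|^2}-1)\Var f(X_{n_1}),
\]
and the second bound follows as $x\to y$.
\end{proof}

\begin{lemma}\label{gap}
There is an integer $1\le k_2\le Cw^2$ with the following property. Let $x_0\in\R^d$ and $\mu_k=Q^k(x_0,\cdot)$. Then, for all $k\ge0$ and bounded measurable $f$,
\begin{equation}\label{vargap}
\e^{-Cw^2}\Var_{\mu_{k+k_2}}f\le\mu_k\big(Q^{k_2}f^2-(Q^{k_2}f)^2\big)=\Var_{\mu_{k+k_2}}f-\Var_{\mu_k}(Q^{k_2}f).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: concentration.} This is a defective concentration estimate of the kind studied in \cite{Pe}. Choose $k_1\le Cw^2$ so that the coefficient of $|x-y|$ in Lemma \ref{coarse} is at most $1/2$. For $1$-Lipschitz $f$, the function $f_*(x)=\inf_y\{Q^{k_1}f(y)+|x-y|/2\}$ is $\frac12$-Lipschitz, and $0\le Q^{k_1}f-f_*\le Cw$.

For $\theta>0$, let $\psi_k(\theta)$ be the supremum of $\log\mu_k(\e^{\theta(f-\mu_k(f))})$ over such $f$. By Lemma \ref{local}(1),
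\[
\psi_{k+k_1}(\theta)\le\e^{4k_1}\theta^2/2+Cw\theta+\psi_k(\theta/2).
\]
Hence $\psi_k(\theta)\le\e^{Cw^2}\theta^2+Cw\theta$ for all $k$. Let $u\ge\log2$. Taking $f=\pm\dist(\cdot,E)$ and $\theta=\sqrt u$, we obtain
\begin{equation}\label{conc}
\dist(E,E')<\e^{Cw^2}\sqrt u\qquad\text{if }\mu_k(E)\ge\e^{-u}/2\text{ and }\mu_k(E')\ge1/3.
\end{equation}
By Lemma \ref{coarse}, we can choose $k_2\le Cw^2$, independent of $u$, such that
\begin{equation}\label{rho}
\E|Y^x_{k_2-1}-Y^y_{k_2-1}|\le\rho:=\sqrt u/40+Cw
\end{equation}
whenever $|x-y|$ is less than the bound in \eqref{conc}.

\emph{Step 2: conductance.} Let $\mu_{k+k_2}(A)=a=\e^{-u}\in(0,1/2]$. Put $g=Q^{k_2}\I_A$ and $\eta=\mu_k(g(1-g))/a>0$. We claim that $\eta\ge\e^{-Cw^2}$, and we may assume $\eta\le1/16$.

Since $\mu_k(g)=a$ and $\mu_k(g\I_{\{g<1-2\eta\}})\le a/2$, we have $\mu_k(g\ge1-2\eta)\ge a/2$. By Markov's inequality, $\mu_k(g\le3a/2)\ge1/3$. So \eqref{conc} provides points $x,y$ satisfying \eqref{rho}, $g(x)\ge1-2\eta$ and $g(y)\le3a/2$. Write $\xi=Y^x_{k_2-1}$, $\zeta=Y^y_{k_2-1}$ and $\phi=Q\I_A$.

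With probability at least $1/2$, both $\phi(\xi)\ge1/2$ and $|\xi-\zeta|\le4\rho$. Lemma \ref{local}(2) gives
\[
\tfrac32\e^{-u}\ge\E\phi(\zeta)\ge\tfrac18\e^{-176\rho^2}.
\]
Thus $u\le u/4+Cw^2$, and consequently $\rho\le Cw$.

Next, $\E(1-\phi(\zeta))\ge1/4$. So, with probability at least $1/16$, both $1-\phi(\zeta)\ge1/8$ and $|\xi-\zeta|\le16\rho$. Applying Lemma \ref{local}(2) to $\I_{A^c}$ gives $2\eta\ge\E(1-\phi(\xi))\ge2^{-10}\e^{-C\rho^2}$. This proves the claim.

\emph{Step 3: spectral gap.} Let $V,V'$ be conditionally independent copies of $Y^{x_0}_{k+k_2}$ given $Y^{x_0}_k$. This pair is exchangeable. By Step 2, $\P(V\in A,V'\notin A)\ge\eta_0\P(V\in A)$ whenever $\P(V\in A)\le1/2$, where $\eta_0=\e^{-Cw^2}$. Cheeger's inequality for reversible kernels \cite{LS} then states that
\[
\tfrac12\E(f(V)-f(V'))^2\ge\tfrac18\eta_0^2\Var f(V).
\]
This is \eqref{vargap}.
\end{proof}

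The last step passes from time-uniform Poincar\'e inequalities to a gradient estimate, as in \cite{Lu}.

\begin{proof}[Proof of Theorem \ref{main}{\rm(ii)}]
Let $f$ be bounded and Lipschitz. By \eqref{vargap} and Lemma \ref{local}(1), $\Var_{\mu_k}f\le\e^{Cw^2}\mu_k(|\nabla f|^2)$ for all $k\ge1$. Lemma \ref{local}(2) and iteration of \eqref{vargap} give
\[
|\nabla Q^kf|^2(x_0)\le11\Var_{\mu_1}(Q^{k-1}f)\le11\big(1-\e^{-Cw^2}\big)^{\lfloor(k-1)/k_2\rfloor}\Var_{\mu_k}f.
\]
Hence $|\nabla Q^kf|^2\le c_k^2\,Q^k|\nabla f|^2$, with $c_k=\e^{Cw^2}\exp(-k\e^{-Cw^2})$. The kernel $Q^k$ has a continuous density. By Kuwada's duality \cite[Theorem 2.2]{Ku}, this gradient bound is equivalent to $\W_2(\mu Q^k,\nu Q^k)\le c_k\W_2(\mu,\nu)$. An incomplete block costs a factor of at most $\e^{3/2}$. This proves \eqref{W2} for $\delta>0$, and letting $\delta\to0$ gives the case of the SDE.
\end{proof}

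\section{Proof of Theorem \ref{iso}}\label{sec4}

Assume \eqref{norm}, and normalise $U$ so that $\pi(\d x)=\e^{-U(x)}\d x$. Let $P_t$ be the symmetric semigroup generated by $\Delta-\nabla U\cdot\nabla$. We first recall three known facts.

Since $\nabla^2U\ge-I_d$, Wang's Harnack inequality \cite{Wa} gives $(P_1f(x))^2\le P_1f^2(y)\exp(|x-y|^2/(1-\e^{-2}))$. Thus, for every Borel set $A$, the function $g=P_1\I_A$ satisfies
\begin{equation}\label{Har}
g(y)\ge g(x)^2\e^{-2|x-y|^2},\qquad x,y\in\R^d.
\end{equation}

Next, $(1-\e^{-2t})|\nabla P_tf|^2\le P_tf^2$ by \cite[Theorem 4.7.2]{BGL}. By duality, as in \cite{Le}, it follows that $\pi(|f-P_tf|)\le3\sqrt t\,\pi(|\nabla f|)$ for $t\le1$. If $\pi^+(A)<\infty$, the functions $f_\vv=(1-\dist(\cdot,A)/\vv)^+$ satisfy
\begin{equation}\label{appr}
f_\vv\to\I_A\ \text{ a.e.},\qquad\liminf_{\vv\downarrow0}\pi(|\nabla f_\vv|)\le\pi^+(A).
\end{equation}
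Therefore
\begin{equation}\label{Led}
\pi(\I_{A^c}P_t\I_A)=\pi(\I_AP_t\I_{A^c})\le\tfrac32\sqrt t\,\pi^+(A),\qquad0<t\le1.
\end{equation}

Finally, let $\rho,\rho'$ be probability densities, and let $(X,X')$ be their Brenier--McCann coupling. For $\alpha>0$ and $\beta\ge0$, the vector $\alpha X+\beta X'$ has a density $\rho_{\alpha,\beta}$, and almost surely
\begin{equation}\label{Mc}
\rho_{\alpha,\beta}(\alpha X+\beta X')^{-1/d}\ge\alpha\rho(X)^{-1/d}+\beta\rho'(X')^{-1/d}.
\end{equation}
This is McCann's Jacobian identity combined with Minkowski's determinant inequality \cite{Mc}.

We also use an elementary observation. If $X$ has density $\rho$ and $\rho'$ is another probability density, then
\begin{equation}\label{LR}
\P\big(\rho(X)\le\vv\rho'(X)\big)\le\vv,\qquad\vv>0.
\end{equation}

The next lemma is the key step. It finds, at a cost $\e^{Cw^2}$, a part of the measure $g\pi$ that is spread over a volume larger than $|B_{\bar R}|$. The expansion by transport to a ball is borrowed from the transport proof of the Brunn--Minkowski inequality \cite{Mc}.

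\begin{lemma}\label{spread}
Let $w\ge1+\bar h$. Suppose that $g:\R^d\to(0,1]$ is measurable and satisfies \eqref{Har}, $\pi(g)=a$ and $\pi(g^2)\ge a\e^{-w^2}$. Put $R'=\sqrt d+128w$. Then there is a probability density $\varrho$ such that
\[
\varrho\le\frac4{|B_{R'}|},\qquad\varrho\le\e^{D}\,\frac{g\e^{-U}}a,\qquad g\ge\e^{-D}\ \text{ on }\{\varrho>0\},
\]
where $D=C_1w^2$ and $C_1$ is universal.
\end{lemma}

\begin{proof}
\emph{Step 1: the gradient is rarely much larger than $\sqrt d$.} Let $G=\sqrt d+7w$ and $s=w/G\le1/7$. The map $x\mapsto x-s\nabla U(x)$ is a diffeomorphism with Jacobian at least $(1-s)^d\ge\e^{-ds(1+s)}$. Change variables in $\pi(g)$ by this map, and use \eqref{Har} and $\nabla^2U\le I_d$. We get
\[
a\ge\int g^2\exp\Big(s\big(1-\tfrac52s\big)|\nabla U|^2-ds(1+s)\Big)\d\pi.
\]
On $\{|\nabla U|>G\}$ the exponent is at least $s(G^2-d)-\frac72s^2G^2\ge\frac72w^2$. So this set contributes at most $a\e^{-w^2}/4$ to $\pi(g^2)$. The same is true of $\{g<\e^{-w^2}/4\}$. Consequently,
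\[
z:=\pi(g^2\I_\Omega)\ge\tfrac12a\e^{-w^2},\qquad\text{where }\Omega=\{|\nabla U|\le G,\ g\ge\e^{-w^2}/4\}.
\]

\emph{Step 2: expansion.} Let $X$ have density $\rho_0=g^2\e^{-U}\I_\Omega/z$, and let $X'$ be uniform on $B_1$. Couple them as in \eqref{Mc}. Define the random radius $r$ by $\rho_0(X)=1/|B_r|$, and let $\rho_t$ be the density of $Y_t=X+tX'$. By \eqref{Mc} and the inequality $d/y\ge2\sqrt d-y$ for $y>0$,
\begin{equation}\label{vol}
\rho_t(Y_t)\le\frac1{|B_{r+t}|}\le\rho_0(X)\e^{-dt/(r+t)}\le\rho_0(X)\e^{-t(2\sqrt d-r-t)}.
\end{equation}
Since $|Y_t-X|\le t$ and $X\in\Omega$, we also have $(g\e^{-U})(Y_t)\ge z\rho_0(X)\e^{-tG-5t^2/2}$. Hence, for each $t\ge0$, almost surely
\begin{equation}\label{ratio}
\frac{\rho_t(Y_t)}{(g\e^{-U}/a)(Y_t)}\le2\exp\Big(w^2+t(r-\sqrt d+7w)+\frac72t^2\Big).
\end{equation}
The gain in volume cancels the loss in energy when $r$ is near $\sqrt d$. This is where the threshold comes from.

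Take $t=w$. On $\{r\le\sqrt d-15w\}$, the right-hand side of \eqref{ratio} is at most $2\e^{-7w^2/2}\le1/2$. By \eqref{LR}, this event has probability at most $1/2$. So one of the events
\[
E_1=\{r\ge R'\},\qquad E_2=\{\sqrt d-15w<r<R'\}
\]
has probability at least $1/4$. Call it $E$. Take $t=0$ if $E=E_1$, and $t=143w$ if $E=E_2$.

On $E$ we have $r+t\ge R'$, so $\rho_t(Y_t)\le1/|B_{R'}|$ by \eqref{vol}. On the same event, the ratio in \eqref{ratio} is at most $\e^{Cw^2}$, and $g(Y_t)\ge\e^{-Cw^2}$ by \eqref{Har}. Let $\varrho$ be the density of $Y_t$ given $E$. It is at most $4\rho_t$, and it is carried by the set on which these three bounds hold. So it has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{iso}]
Let $a=\pi(A)=\e^{-u}\le1/2$ and $\Lambda=\pi^+(A)/a$, which we may assume finite. We must show that $\Lambda\ge c\,\e^{-C\bar h^2}\sqrt{mu}$. Put
\[
w=2+6\Lambda+\bar h,\qquad g_0=P_1\I_A,\qquad g_1=P_1\I_{A^c}.
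\]

\emph{Step 1: two spread-out laws.} For $t=(1+3\Lambda)^{-2}$, \eqref{Led} gives $\pi(\I_AP_t\I_A)\ge a/2$. Jensen's inequality for the spectral measure of $\I_A$ then yields
\[
\pi(g_0^2)=\pi(\I_AP_2\I_A)\ge a\,2^{-2/t}\ge a\e^{-w^2}.
\]
Also $\pi(g_1^2)\ge(1-a)^2\ge(1-a)\e^{-w^2}$. So Lemma \ref{spread} applies to $g_0$ and $g_1$, and gives densities $\varrho_0$ and $\varrho_1$. Let $(X_0,X_1)$ be their Brenier--McCann coupling. Put $v=X_1-X_0$, and let $\varrho_t$ be the density of $X_t=X_0+tv$.

\emph{Step 2: $U$ is strongly convex along most transport lines.} By \eqref{Mc} and the arithmetic--geometric mean inequality,
\begin{equation}\label{geo}
\varrho_t(X_t)\le\varrho_0(X_0)^{1-t}\varrho_1(X_1)^t\le4/|B_{R'}|.
\end{equation}
Moreover, $128^{1/d}\bar R\le(1+127/d)(\sqrt d+\bar h)\le R'$. For $V=(m-\lambda_{\min}(\nabla^2U))^+$, Assumption $({\bf A}_2)$ therefore gives $\E V(X_t)\le m/32$. Hence the event
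\[
\mathcal G=\Big\{\int_0^1V(X_s)\,\d s\le m/4\Big\}
\]
has probability at least $7/8$.

The kernel $\mathsf k(t,s)=(s\wedge t)(1-s\vee t)$ is at most $t(1-t)$, and its integral in $s$ is $t(1-t)/2$. So on $\mathcal G$,
\[
(1-t)U(X_0)+tU(X_1)-U(X_t)=\int_0^1\mathsf k(t,s)\langle v,\nabla^2U(X_s)v\rangle\,\d s\ge\frac m4t(1-t)|v|^2.
\]
Combine this with \eqref{geo}, $\varrho_0\le\e^{D-U}/a$ and $\varrho_1\le2\e^{D-U}$. For each $t\in(0,1)$, almost surely on $\mathcal G$,
\begin{equation}\label{key}
\varrho_t(X_t)\le2\e^Da^{t-1}\e^{-U(X_t)}\e^{-mt(1-t)|v|^2/4}.
\end{equation}

\emph{Step 3: a bound with an additive defect.} Take $t=m/16$, so that $2t^2\le mt(1-t)/4$. By \eqref{Har}, $g_0(X_t)\ge\e^{-2D-2t^2|v|^2}$. Hence \eqref{key} gives
\[
\varrho_t(X_t)\le2\e^{3D}a^t\,(g_0\e^{-U}/a)(X_t)\qquad\text{on }\mathcal G.
\]
By \eqref{LR}, $7/8\le2\e^{3D}a^t$. This means that
\begin{equation}\label{defect}
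\sqrt{mu}\le C(1+\bar h+\Lambda).
\end{equation}
Let $D_0=C_1(8+\bar h)^2$ and $\Lambda_0=\e^{-D_0}/12$. If $\Lambda\ge\Lambda_0$, the right-hand side of \eqref{defect} is at most $C\e^{C\bar h^2}\Lambda$, and we are done.

\emph{Step 4: the case $\Lambda<\Lambda_0$.} Now $D\le D_0$. By Lemma \ref{spread} and \eqref{Led}, each of $\P(X_0\notin A)$ and $\P(X_1\in A)$ is at most $\frac32\e^D\Lambda\le1/8$. Thus
\[
\P(\mathcal G,\ X_0\in A,\ X_1\notin A)\ge5/8.
\]
Let $f$ be Lipschitz. Using \eqref{key} and $y\e^{-y^2/4}\le1$, we obtain
\[
\E\big[|f(X_1)-f(X_0)|\I_{\mathcal G}\big]\le\int_0^1\E\big[|\nabla f|(X_t)|v|\I_{\mathcal G}\big]\d t\le\frac{2\e^D\pi(|\nabla f|)}{a\sqrt m}\int_0^1\frac{\e^{-tu}\,\d t}{\sqrt{t(1-t)}}.
\]
The last integral is at most $C/\sqrt u$. Taking $f=f_\vv$ and using \eqref{appr}, we find $5/8\le C\e^{D_0}\Lambda/\sqrt{mu}$. This proves \eqref{GI}.

It is classical that the inequality $\pi^+(A)\ge k\pi(A)\sqrt{\log(1/\pi(A))}$ for all $\pi(A)\le1/2$ implies $\Ent_\pi(f^2)\le Ck^{-2}\pi(|\nabla f|^2)$; see \cite{Le} and \cite[Section 8.5]{BGL}. This gives \eqref{LSI}.
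\end{proof}

\section{Proof of Theorem \ref{sharp}}\label{sec5}

Assume \eqref{norm}, so that $R=\sqrt d+h$ and $K\le1/2$. Write $x=(x_1,x')\in\R\times\R^{d-1}$ and $r=|x'|$. We confine $r$ as tightly as the Lipschitz bound allows. We then place a barrier on $\{x_1=0\}$ and switch it off before the boundary of $B_R$ is reached.

\begin{proof}[Proof of Theorem \ref{sharp}]
\emph{Step 1: the potential.} Fix three smooth functions.
\begin{itemize}
\item $V(r)=r^2/2$ on $[0,\sqrt d]$, $\frac34\le V''\le1$ everywhere, and $V''=\frac34$ on $[\sqrt d+1,\infty)$.
\item $\chi:\R\to[0,1]$ equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$.
\item $\zeta\ge0$ is even and supported in $[-40,40]$, with $-\frac32\le\zeta''\le\frac18$, and $\zeta''=-\frac32$ on $[-2,2]$.
\end{itemize}
To obtain $\zeta$, mollify the even $C^1$ function which vanishes for $|s|\ge39$ and has second derivative $-\frac32$ for $|s|<3$ and $\frac18$ for $3<|s|<39$.

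Let $J$ be a large universal constant. Let $\ell=c_1h$, where $c_1>0$ is small in terms of $J$, and take $h_0=3/c_1$, so that $\ell\ge3$. Define $U=U_0+H$, where
\[
U_0(x)=\frac38x_1^2+V(r),\qquad H(x)=\ell^2\chi\Big(\frac{r-\sqrt d}{J\ell}\Big)\zeta\Big(\frac{x_1}\ell\Big).
\]
Then $U$ is smooth, $\nabla U(0)=0$, and $\frac34I_d\le\nabla^2U_0\le I_d$.

\emph{Step 2: the assumptions.} The Hessian of $U$ consists of a $2\times2$ block in $(x_1,r)$ and the eigenvalue $\partial_rU/r$ in the remaining directions. Outside the layer $J\ell\le r-\sqrt d\le2J\ell$, its eigenvalues are $\frac34+\chi\zeta''$, $V''$ and $V'/r$. All of them lie in $[-1,1]$.

In the layer, the block is ${\rm diag}(\frac34+\chi\zeta'',\frac34)+O(1/J)$, whose norm is at most $\frac78+O(1/J)$. There we also have $\frac34r\le V'(r)\le r-J\ell/8$ and $|\partial_rH|\le C\ell/J\le J\ell/8\le r/8$. So $\|\nabla^2U\|_{\rm op}\le1$ everywhere when $J$ is large.

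For small $c_1$, the function $H$ is supported in $B_{\sqrt d+h/2}$, and $|\nabla H|\le C\ell\le h/8$. This gives $({\bf A}_1)$ with $S=B_R$. It also gives $|\nabla H(x)-\nabla H(y)|\le|x-y|/4$ whenever $|x|>R$, and \eqref{two} follows.

\emph{Step 3: the bottleneck.} Let $\nu$ be the probability measure on $(0,\infty)$ proportional to $\e^{-F}$, where $F(r)=V(r)-(d-2)\log r$. Since $F'(\sqrt d)\ge0$ and $F''\ge\frac34$, we have $F(r+t)\ge F(r)+\frac38t^2$ for $r\ge\sqrt d$ and $t\ge0$. For large $J$, it follows that
\[
\nu(r>\sqrt d+J\ell)\le\e^{-3J^2\ell^2/8}\le\tfrac12\e^{-\ell^2\zeta(0)}.
\]
The $x_1$-marginal of $\pi$ is proportional to $\mathsf m(x_1)=\int\e^{-3x_1^2/8-H}\d\nu$. The integrand is at most $1$. It equals $\e^{-\ell^2\zeta(0)+3x_1^2/8}$ when $|x_1|\le2\ell$ and $r\le\sqrt d+J\ell$. Hence
\[
\tfrac12\le\mathsf m(x_1)\,\e^{\ell^2\zeta(0)-3x_1^2/8}\le2,\qquad|x_1|\le2\ell.
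\]
The function $f(x)=(-1)\vee(2x_1/\ell)\wedge1$ has mean zero under $\pi$, and
\[
\frac{\pi(|\nabla f|^2)}{\pi(f^2)}\le\frac4{\ell^2}\,\frac{\pi(|x_1|\le\ell/2)}{\pi(\ell\le|x_1|\le2\ell)}\le\frac8{\ell^2}\,\e^{-9\ell^2/32}\le\lambda_*:=\e^{-c_1^2h^2/4}.
\]
So the spectral gap is at most $\lambda_*$.

By the spectral theorem and Jensen's inequality, $\Var_\pi(P_tf)\ge\e^{-2\lambda_*t}\pi(f^2)$. On the other hand, a weak $\W_p$ contraction with constants $C_0,\lambda$ makes $P_tf$ Lipschitz with constant $2C_0\e^{-\lambda t}/\ell$. Then $\Var_\pi(P_tf)=O(\e^{-2\lambda t})$, and therefore $\lambda\le\lambda_*$.
\end{proof}

\end{document}
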